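\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\wz}{\widehat Z}
\newcommand{\post}{\,d\Pi_n(f\,|\,\mathbb D_n)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Posterior Risk Bounds for\\ Gaussian Process Regression with Distribution-valued Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear regression of a scalar outcome on a distribution that is seen only through $m$ repeated measures. Tang, Pramanik, Zhao, Caffo and Datta showed that the Mat\'ern Gaussian process posterior based on $n$ subjects has risk of order $n^{-2\min(\alpha,\beta)/(2\alpha+d)}$ when $m$ is a large enough power of $n$. We give a short, self-contained proof that covers fixed design, random design and dependent samples in one argument. It bounds the posterior error at the observed empirical distributions, and moves that bound to the unobserved distributions by leaving out one subject and applying Jensen's inequality. It uses no oracle posterior, posterior contraction theorem, concentration inequality or operator perturbation. The proof also needs fewer assumptions. The condition $\min(\alpha,\beta)>d/2$ is dropped, and the number of repeated measures may be sublinear in $n$ instead of super-quadratic.
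\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{scalar-on-distribution regression}, the covariate attached to a scalar outcome is a probability distribution \cite{poczos,szabo}. The distribution $Z_i$ of subject $i$ is hidden, and the analyst sees only $m$ draws from it. Tang et al.\ \cite{tang} study the linear model in which the outcome has mean $\int f_0\,dZ_i$. They fit it by substituting the empirical distribution of the draws for $Z_i$ and giving the regression function a Gaussian process (GP) prior. Their main result is that, for large $m$, this misspecified posterior has the same risk bound as ordinary GP regression.

Their proof passes through the oracle posterior that one would use if the $Z_i$ were known. The oracle risk is bounded by carrying the theory of van der Vaart and van Zanten \cite{vz} over to a Banach space of functionals. That theory rests on tests, small ball probabilities and Gaussian concentration. The gap between the two posteriors is then bounded by three perturbation calculations for operators on a reproducing kernel Hilbert space (RKHS), which require $m$ to grow faster than $n^2$.

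In this paper we give a proof that needs neither half of that argument. The error of the posterior at its own inputs is an explicit expression in one $n\times n$ matrix, and a Fourier calculation bounds it. Deleting subject $i$ increases the error at the $i$th input by at most a constant factor. After the deletion, the posterior no longer depends on the draws from $Z_i$. Jensen's inequality then replaces their empirical distribution by $Z_i$ at no cost.

We recover Theorems 1, 2 and 3 of \cite{tang} in full, with an additive term $1/m$ that makes the bounds valid for all $n$ and $m$. The outside facts we use are basic properties of Gaussian processes and Fourier transforms, the Weierstrass approximation theorem, and the extension of a H\"older function from a cube to $\R^d$.

\section{Method}\label{sec:method}

We recall the two models of \cite{tang}. Let $\calX=[0,1]^d$, and write $Qf=\int f\,dQ$ for a probability measure $Q$ on $\calX$. The \emph{generative model} is
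\begin{equation}\label{eq:gen}
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=Z_if_0,\qquad x_{i1},\dots,x_{im_i}\,|\,Z_i\overset{\text{i.i.d.}}{\sim}Z_i,\qquad i=1,\dots,n,
\end{equation}
with $m_i\ge m$. The covariates $(Z_i,\{x_{ij}\}_j)$ are independent across subjects. The errors $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the covariates. The observed data are $\mathbb D_n=\{\{x_{ij}\}_j,y_i\}_{i=1}^n$.

Let $\wz_i=m_i^{-1}\sum_j\delta_{x_{ij}}$. The \emph{analysis model} is
\begin{equation}\label{eq:an}
y_i=\wz_if+\varepsilon_i,\qquad f\sim GP(0,K),\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2).
\end{equation}
Put $\mathbb K(P,Q)=\iint K\,dP\,dQ$ and
\[
M=\big(\mathbb K(\wz_i,\wz_j)\big)_{i,j\le n},\qquad A=(M+\sigma^2I)^{-1},\qquad k_Q=\big(\mathbb K(\wz_i,Q)\big)_{i\le n}.
\]
By Gaussian conditioning, the posterior $\Pi_n(\cdot\,|\,\mathbb D_n)$ is a GP under which
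\begin{equation}\label{eq:post}
Qf\sim N\big(k_Q^\top Ay,\;V(Q)\big),\qquad V(Q)=\mathbb K(Q,Q)-k_Q^\top Ak_Q .
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{Notations and Assumptions}

Fix $\alpha,\beta>0$ and put $b=\min(\alpha,\beta)$. The prior is the Mat\'ern process of order $\alpha$, which has continuous paths and kernel
\[
K(x,x')=\int_{\R^d}e^{\mathrm i\omega^\top(x-x')}(1+|\omega|^2)^{-s}\,d\omega,\qquad s=\alpha+d/2 .
\]
We assume that $f_0$ lies in the H\"older space $C^\beta(\calX)$, defined in Section \ref{sec:def}. This space contains the \emph{$\beta$-regular} class $C^\beta(\calX)\cap H^\beta(\calX)$ of \cite{tang}. Throughout, $C$ denotes a constant that may change from line to line and depends only on $\alpha,\beta,d,\sigma$ and the H\"older norm of $f_0$.

The empirical norm is $\norm f_n^2=n^{-1}\sum_i(Z_if)^2$. It involves the true distributions $Z_i$, not the observed $\wz_i$. When the $Z_i$ are i.i.d.\ from a distributional process $\calZ$ with mean measure $\mu=\E_{Z\sim\calZ}Z$, we also use
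\[
\norm f_\calZ^2=\E_{Z\sim\calZ}(Zf)^2,\qquad \norm f_2^2=\int f^2\,d\mu .
\]

\begin{definition}[\cite{tang}]
The process $\calZ$ \textbf{strongly separates} a vector space $\mathcal F$ of functions, with constant $C_\calZ$, if $\norm f_2^2\le C_\calZ\norm f_\calZ^2$ for every $f\in\mathcal F$.
\end{definition}

\subsection{Fixed Design}

\begin{theorem}\label{th:fixed}
Let $Z_1,\dots,Z_n$ be any fixed distributions on $\calX$, or any independent random ones. For data generated from \eqref{eq:gen} and analyzed with \eqref{eq:an}, and for all $n,m\ge1$,
\begin{equation}\label{eq:fixed}
\E_{f_0}\int\norm{f-f_0}_n^2\post\le C\Big(n^{-\frac{2b}{2\alpha+d}}+\frac1m\Big).
\end{equation}
\end{theorem}

The risk is therefore $O(n^{-2b/(2\alpha+d)})$ once $m\gtrsim n^{2b/(2\alpha+d)}$, and in particular once $m\gtrsim n$. This gives Theorem 1 of \cite{tang} without its weak separability assumption. The condition written there as $m=O(n^{C_{\alpha,\beta}})$ specifies how fast $m$ must grow, and we may always take $C_{\alpha,\beta}=1$. For $\alpha=\beta$ we obtain $n^{-2\beta/(2\beta+d)}$, the minimax rate of ordinary nonparametric regression \cite{stone}. We need $m\gtrsim n^{2\beta/(2\beta+d)}$ for this, where \cite{tang} needs $m\gtrsim n^{2+d/\beta+4\beta/(2\beta+d)}$.

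\subsection{Random Design}

\begin{theorem}\label{th:random}
Let the $Z_i$ be i.i.d.\ from any process $\calZ$. Then \eqref{eq:fixed} also holds with $\norm\cdot_\calZ$ in place of $\norm\cdot_n$. If $\calZ$ strongly separates $C^\beta(\calX)\cap H^\beta(\calX)$, then for all $n,m\ge 1$,
\begin{equation}\label{eq:random}
\E_{f_0}\int\norm{f-f_0}_2^2\post\le C\,C_\calZ\Big(n^{-\frac{2b}{2\alpha+d}}+\frac1m\Big).
\end{equation}
\end{theorem}

This gives Theorem 2 of \cite{tang}, with the same reduction in $m$. We do not require $\min(\alpha,\beta)>d/2$, and $\mu$ need not have a density.

\subsection{Dependent samples}

\begin{theorem}\label{th:dep}
Modify \eqref{eq:gen} so that, given $Z_i$, the sequence $\{x_{ij}\}_j$ has marginals $Z_i$ and is absolutely regular with mixing coefficients $\beta_i(k)$. Suppose that $\sup_i\sum_{k\ge1}\beta_i(k)\le B<\infty$. Then Theorems \ref{th:fixed} and \ref{th:random} hold with $1/m$ replaced by $(1+4B)/m$.
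\end{theorem}

This gives Theorem 3 of \cite{tang}. The form of the dependence may differ between subjects.

\subsection{Related theoretical work}\label{sec:related}

We know of no earlier proof of the theorems of \cite{tang} besides the original. Two recent papers obtain parts of our weakened assumptions in neighboring settings. For point covariates, Rosa \cite{rosa} removes the smoothness threshold $d/2$ of \cite{vz} and proves $L_2$ contraction in probability for bounded Sobolev functions. Like Yang, Bhattacharya and Pati \cite{ybp}, and like us, he works with the conjugate form of the posterior. He controls it through existing rate theory for kernel ridge regression, bounds on Mercer eigenfunctions and the matrix Bernstein inequality.

For distribution-valued covariates, Linero, Bose and Murray \cite{linero} prove contraction at rate $\epsilon_n$ when $1/m=o(\epsilon_n^2)$. This is essentially the scaling of $m$ found here. Their theorem concerns a fractional posterior under a prior on uniformly bounded functions, so it does not cover \eqref{eq:an}. For kernel ridge estimators, Bachoc et al.\ \cite{bachoc} improved the bounds of Szab\'o et al.\ \cite{szabo} by using the near-unbiasedness of empirical embeddings. Unbiasedness is also what our Jensen step uses, although their analysis still compares the estimator with its oracle version.

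The tools in our proof have the following sources. Bounding the leave-one-out error of a kernel method by its training error goes back at least to Zhang \cite{zhang}. Our closest model is the elementary analysis of ridge regression by Mourtada and Rosasco \cite{mr}, for a well-specified linear model with i.i.d.\ data. The factor $(1+\kappa)^2$ in Lemma \ref{lem:loo} is the factor $(1+R^2/(\lambda n))^2$ of their paper. Lemma \ref{lem:noise} is the familiar fact that the posterior spread dominates the sampling variance of the posterior mean; see, for example, \cite{knapik}. In Lemma \ref{lem:in}, we write a trace as an integral over frequencies and bound the integrand with a windowed plane wave. That device is from Avron et al.\ \cite{avron}. Approximating $f_0$ by convolution is classical, and is also used in \cite[Lemma 4]{vz}.

Our contribution is to see that one leave-one-out step, applied to the whole posterior, handles both stages of sampling and both designs. None of the results in this subsection is used in the proofs.

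\section{Proof outline}\label{sec:outline}

We state three lemmas and deduce Theorems \ref{th:fixed} and \ref{th:random} from them. The lemmas and Theorem \ref{th:dep} are proved in the Supplementary Materials below.

Dividing $y$, $f$ and $f_0$ by $\sigma$, we may assume that the error variance is $1$. The kernel then has spectral density $S(\omega)=\sigma^{-2}(1+|\omega|^2)^{-s}$, and $A=(I+M)^{-1}$. Put $\kappa=\int S=K(x,x)$. The lemmas hold for every realization of the covariates, every probability measure $Q$ on $\calX$ and every $t\in\R$.

\subsection{Removing the noise}

Let $\Pi^0$ be the posterior \eqref{eq:post} with the outcomes $y$ replaced by their means $\theta$. Let $\Pi^0_{-i}$ be the same posterior computed without subject $i$. Define
\[
\ell(Q,t)=\int(Qf-t)^2\,d\Pi^0(f),\qquad \ell_{-i}(Q,t)=\int(Qf-t)^2\,d\Pi^0_{-i}(f),\qquad r_i=\ell(\wz_i,\theta_i).
\]
Thus $r_i$ is the error at the $i$th observed input.

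\begin{lemma}\label{lem:noise}
$\displaystyle \E_\varepsilon\int(Qf-t)^2\post\le2\,\ell(Q,t)$.
\end{lemma}

\subsection{Leaving out one subject}

\begin{lemma}\label{lem:loo}
For every $i$, we have $\ell_{-i}(\wz_i,\theta_i)\le(1+\kappa)^2r_i$ and $\ell(Q,t)\le2\,\ell_{-i}(Q,t)+2\kappa^2r_i$.
\end{lemma}

\subsection{Controlling the error at the observed inputs}

Let $\Delta_i=Z_if_0-\wz_if_0$. Smoothness affects the rate only through the next bound.

\begin{lemma}\label{lem:in}
$\displaystyle \frac1n\sum_{i=1}^nr_i\le Cn^{-\frac{2b}{2\alpha+d}}+\frac2n\sum_{i=1}^n\Delta_i^2$.
\end{lemma}

\subsection{Combining the bounds}\label{sec:combine}

\begin{proof}[Proof of Theorems \ref{th:fixed} and \ref{th:random}]
Condition on $Z_i$ and on the covariates of the other subjects. This fixes $\theta_i$ and $\Pi^0_{-i}$, and for each $f$ the variable $\wz_if$ has conditional mean $Z_if$. Jensen's inequality and Lemma \ref{lem:loo} give
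\begin{equation}\label{eq:jensen}
\E\,\ell_{-i}(Z_i,\theta_i)\le\E\,\ell_{-i}(\wz_i,\theta_i)\le(1+\kappa)^2\,\E r_i .
\end{equation}

For Theorem \ref{th:fixed}, take $Q=Z_i$. For Theorem \ref{th:random}, take $Q\sim\calZ$ independent of everything else, so that $(Q,\Pi^0_{-i})$ has the same law as $(Z_i,\Pi^0_{-i})$. In both cases $\E\,\ell_{-i}(Q,Qf_0)=\E\,\ell_{-i}(Z_i,\theta_i)$. By Lemmas \ref{lem:noise} and \ref{lem:loo} and \eqref{eq:jensen},
\begin{equation}\label{eq:chain}
\E\int(Qf-Qf_0)^2\post\le4\,\E\,\ell_{-i}(Q,Qf_0)+4\kappa^2\,\E r_i\le8(1+\kappa)^2\,\E r_i .
\end{equation}
Average over $i$. The left side becomes the posterior risk in $\norm\cdot_n$ in the first case and in $\norm\cdot_\calZ$ in the second. The right side is at most $C(n^{-2b/(2\alpha+d)}+1/m)$ by Lemma \ref{lem:in}, because
\begin{equation}\label{eq:delta}
\E\Delta_i^2=\E\Var(\wz_if_0\,|\,Z_i)\le\norm{f_0}_\infty^2/m .
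\end{equation}

Finally, strong separation gives $\norm g_2^2\le C_\calZ\norm g_\calZ^2$ for every polynomial $g$. By uniform approximation the inequality holds for every continuous $g$. Taking $g=f-f_0$ proves \eqref{eq:random}.
\end{proof}

\section{Discussion}

The proof never needs $\wz_i$ to be close to $Z_i$ uniformly over a class of functions. It uses only that $\wz_i$ is unbiased and that it integrates the single function $f_0$ accurately. This explains both the smaller $m$ and the ease with which dependence is handled.

The term $1/m$ in \eqref{eq:fixed} cannot be improved uniformly over designs. Take $d=1$, $f_0(x)=x$ and $Z_i=\text{Bernoulli}(p_i)$, where $p_i=\frac12\pm\frac1{4\sqrt m}$ with independent fair signs. Let $\hat p_i$ be the sample mean for subject $i$. The posterior mean of $f(1)-f(0)$ is the slope of a ridge regression of $y_i$ on $\hat p_i$ with a fixed penalty. As $n\to\infty$ with $m$ fixed, it converges almost surely to $\Var(p_i)/\Var(\hat p_i)\le1/4$, while the true slope is $1$. By Fatou's lemma, the lower limit of the risk is at least $(3/4)^2\Var(p_i)=9/(256m)$. A better dependence on $m$ may still be possible for a fixed, strongly separating process.

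The argument does rely on conjugacy. It does not extend as it stands to priors on the kernel parameters, or to the non-linear model proposed in \cite{tang}.

\bigskip
\begin{center}\Large\textbf{Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theHsection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}

\section{Proofs}

\subsection{Definitions}\label{sec:def}

Write $\beta=q+\eta$ with $q$ an integer and $0<\eta\le1$. A function is in $C^\beta$ if its partial derivatives up to order $q$ are bounded and those of order $q$ are $\eta$-H\"older. The Sobolev space $H^\beta(\calX)$ consists of the restrictions to $\calX$ of functions in $H^\beta(\R^d)$. We use only that it contains the polynomials.

Fix a smooth, compactly supported function $\chi$ equal to $1$ on $\calX$. Whitney's theorem \cite[Chapter VI, Theorem 4]{stein} provides a bounded linear extension operator from $C^\beta(\calX)$ to $C^\beta(\R^d)$. After extending $f_0$ and multiplying by $\chi$, we regard it as a compactly supported element of $C^\beta(\R^d)$.

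We write $e_\omega(x)=e^{\mathrm i\omega^\top x}$, and normalize the Fourier transform so that $g=\int\hat g(\omega)e_\omega\,d\omega$.

\subsection{Removing the noise}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Put $w=Ak_Q$. By \eqref{eq:post}, the left side equals
\[
\E_\varepsilon(w^\top y-t)^2+V(Q)=(w^\top\theta-t)^2+|w|^2+V(Q)=\ell(Q,t)+|w|^2 .
\]
Under the analysis model, $V(Q)$ is the variance of the residual
\[
Qf-w^\top y=\Big(Qf-\sum_iw_i\wz_if\Big)-w^\top\varepsilon .
\]
The two terms on the right are independent, so $|w|^2\le V(Q)\le\ell(Q,t)$.
\end{proof}

\subsection{Leaving out one subject}

\begin{proof}[Proof of Lemma \ref{lem:loo}]
Under $\Pi^0_{-i}$, the pair $(\wz_if-\theta_i,\;Qf-t)$ is bivariate normal, say with means $a,a'$, variances $v,v'$ and covariance $c$. Posterior variances are at most prior variances by \eqref{eq:post}, so $v$, $v'$ and $|c|$ are at most $\kappa$.

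We obtain $\Pi^0$ by conditioning on the first coordinate plus an independent $N(0,1)$ error being zero. Hence
\[
r_i=\Big(\frac a{1+v}\Big)^2+\frac v{1+v},\qquad
\ell(Q,t)=\Big(a'-\frac{ca}{1+v}\Big)^2+v'-\frac{c^2}{1+v}.
\]
The first identity gives $\ell_{-i}(\wz_i,\theta_i)=a^2+v\le(1+\kappa)^2r_i$. The second gives
\[
\ell(Q,t)\le2a'^2+2\kappa^2r_i+v'\le2\,\ell_{-i}(Q,t)+2\kappa^2r_i . \qedhere
\]
\end{proof}

\subsection{Bound for the error at the observed inputs}

\begin{proof}[Proof of Lemma \ref{lem:in}]
For a continuous complex function $g$, put $u(g)=(\wz_ig)_{i\le n}$ and
\[
\norm g_A^2=u(g)^*A\,u(g).
\]
This defines a seminorm that depends only on the values of $g$ on $\calX$. Under $\Pi^0$, the vector $u(f)$ has mean $MA\theta=\theta-A\theta$ and covariance $M-MAM=AM$. Since $\theta=u(f_0)+\Delta$ and $A^2\preceq A\preceq I$,
\begin{equation}\label{eq:sum}
\sum_ir_i=|A\theta|^2+\tr(AM)\le2|\Delta|^2+2\norm{f_0}_A^2+\tr(AM).
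\end{equation}
Let $J=n^{1/(2\alpha+d)}$, so that $J^s=\sqrt n$. It remains to bound the last two terms by $CnJ^{-2b}$.

\medskip\noindent\textbf{Step 1: Two bounds for the seminorm.} The spectral formula for $K$ gives
\begin{equation}\label{eq:M}
M=\int u(e_\omega)u(e_\omega)^*S(\omega)\,d\omega .
\end{equation}
We claim that
\begin{equation}\label{eq:two}
\text{(a)}\quad\norm g_A^2\le n\norm g_\infty^2,\qquad\qquad
\text{(b)}\quad\norm g_A^2\le\int\frac{|\hat g|^2}{S}\quad\text{for Schwartz }g .
\end{equation}
Part (a) follows from $A\preceq I$. For (b), put $z=Au(g)$. By Cauchy--Schwarz and \eqref{eq:M},
\[
\norm g_A^2=z^*u(g)=\int\hat g(\omega)\,z^*u(e_\omega)\,d\omega\le\Big(\int\frac{|\hat g|^2}S\Big)^{1/2}(z^*Mz)^{1/2},
\]
and $z^*Mz\le z^*(I+M)z=\norm g_A^2$.

\medskip\noindent\textbf{Step 2: Bound $\tr(AM)$.} By (a), $\norm{e_\omega}_A^2\le n$. By (b) and the inequality $1+|\xi+\omega|^2\le2(1+|\xi|^2)(1+|\omega|^2)$,
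\[
\norm{e_\omega}_A^2=\norm{\chi e_\omega}_A^2\le\int\frac{|\hat\chi(\xi)|^2}{S(\xi+\omega)}\,d\xi\le\frac C{S(\omega)} .
\]
We use the second bound for $|\omega|\le J$ and the first for $|\omega|>J$. By \eqref{eq:M},
\[
\tr(AM)=\int\norm{e_\omega}_A^2\,S(\omega)\,d\omega\le CJ^d+CnJ^{-2\alpha}\le CnJ^{-2b},
\]
since $J^d=nJ^{-2\alpha}$ and $b\le\alpha$.

\medskip\noindent\textbf{Step 3: Bound $\norm{f_0}_A$.} Fix a Schwartz function $\psi$ with $\int\psi=1$ whose Fourier transform is supported in the unit ball and is constant near $0$. All its moments of positive order vanish. For $j\ge0$, let
\[
h_j(x)=\int\psi(t)f_0(x-2^{-j}t)\,dt .
\]
This is a Schwartz function whose Fourier transform is supported in $\{|\omega|\le2^j\}$.

Let $R_t(x)$ be the remainder in the degree $q$ Taylor expansion of $f_0(x-t)$ about $x$. It satisfies $|R_t(x)|\le C|t|^\beta$, and it vanishes unless $x$ or $x-t$ lies in the support of $f_0$. So $\norm{R_t}_{L^2(\R^d)}\le C|t|^\beta$ as well. The vanishing moments give $h_j-f_0=\int\psi(t)R_{2^{-j}t}\,dt$, and therefore
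\[
\norm{h_j-f_0}_\infty+\norm{h_j-f_0}_{L^2(\R^d)}\le C2^{-j\beta}\le C2^{-jb}.
\]
By (b) and Plancherel's theorem, $\norm{h_0}_A\le C$ and
\[
\norm{h_j-h_{j-1}}_A\le C2^{js}\norm{h_j-h_{j-1}}_{L^2(\R^d)}\le C2^{j(s-b)} .
\]
Choose $k\ge0$ with $2^k\le J<2^{k+1}$, and apply (a) to $f_0-h_k$. Since $s>b$,
\[
\norm{f_0}_A\le\norm{h_0}_A+\sum_{j=1}^k\norm{h_j-h_{j-1}}_A+\norm{f_0-h_k}_A\le CJ^{s-b}+C\sqrt n\,J^{-b}\le C\sqrt n\,J^{-b}.
\]
Substituting Steps 2 and 3 into \eqref{eq:sum} and dividing by $n$ proves the lemma.
\end{proof}

\subsection{Proof for dependent samples}

\begin{proof}[Proof of Theorem \ref{th:dep}]
Independence within a subject was used only in \eqref{eq:delta}. Condition on $Z_i$. By the definition of absolute regularity, for $j\ne j'$ the law of $(x_{ij},x_{ij'})$ differs from $Z_i\otimes Z_i$ by at most $\beta_i(|j-j'|)$ on every Borel set. Hence
\[
\big|\Cov\big(f_0(x_{ij}),f_0(x_{ij'})\,\big|\,Z_i\big)\big|\le2\norm{f_0}_\infty^2\,\beta_i(|j-j'|).
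\]
Summing over $j$ and $j'$ gives $\E\Delta_i^2\le(1+4B)\norm{f_0}_\infty^2/m$, which replaces \eqref{eq:delta}.
\end{proof}

\end{document}
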